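# Continuous Decentralized Gain Schedules in One Scheduling Variable: An Exact Criterion, a Two-Loop Test, and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Firstly, strictly proper linear plants that depend continuously on a scheduling variable in a compact interval are considered. A necessary and sufficient condition is derived for the existence of a finite order decentralized linear controller that depends continuously on this variable and stabilizes every frozen plant. Weak coupling is not assumed. Apart from unstable fixed modes, the only obstruction is topological, and it lies on the nonnegative real axis. Secondly, for two single-input single-output (SISO) loops, the condition is reduced to a winding number test. The test fails on an open set of second order plants that are decentrally stabilizable at every operating point. Hence stability preserving interpolation has no general decentralized counterpart. Thirdly, for a certain fixed number of SISO loops, the existence of a schedule is proved to be undecidable. This holds for plants obtained by linear interpolation in a table of integer matrices, even when every frozen plant is decentrally stabilizable. For these plants the least order of a schedule, when one exists, has no computable bound.

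## 1 Mathematical Preliminaries

### 1.1 Stable Functions

Throughout, $\Omega$ is a compact interval, and
$$\mathbb H=\{\operatorname{Re}s\ge0\}\cup\{\infty\},\qquad \mathcal R=[0,\infty]\times\Omega .$$
Let $\mathcal A$ be the algebra of functions that are continuous on $\mathbb H$, holomorphic in its interior and real on $[0,\infty]$, with the supremum norm. Real polynomials in $1/(s+1)$ are dense in $\mathcal A$. They are also dense in the continuous real functions on $[0,\infty]$. The rational elements of $\mathcal A$ form a principal ideal domain [2].

**Lemma 1.** *Let $M(s,\alpha)$ be a matrix with $q$ columns whose entries are real polynomials in $1/(s+1)$ with coefficients continuous in $\alpha$. Suppose $M\neq0$ at every point of $\mathbb H\times\Omega$. Let $v:\mathcal R\to\mathbb R^q$ be continuous, with $Mv\ne0$ on $\mathcal R$. Then for every $\epsilon>0$ there is a real vector polynomial $\hat v$ in $1/(s+1)$ and $\alpha$ such that*
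$$M\hat v\neq0\ \text{ on }\mathbb H\times\Omega,\qquad \angle(\hat v,v)<\epsilon\ \text{ on }\mathcal R .$$

*Proof.* By compactness, take $\epsilon<\pi/2$ so small that, at each point of $\mathcal R$, $M$ annihilates no nonzero real vector at an angle less than $\epsilon$ from $v$. Define
$$\mathcal C_\alpha=\{w\in\mathcal A^q:\ w(s)\ne0,\ \angle(w(s),v(s,\alpha))<\epsilon\ \text{ for all } s\in[0,\infty]\},$$
$$\mathcal U_\alpha=\{w\in\mathcal C_\alpha:\ M(s,\alpha)w(s)\ne0\ \text{ for all } s\in\mathbb H\}.$$
The set $\mathcal C_\alpha$ is open, convex and nonempty. The set $\{(\alpha,w):w\in\mathcal U_\alpha\}$ is open. We show that each $\mathcal U_\alpha$ is nonempty and path connected.

**Case I:** $M(\cdot,\alpha)$ has rank one as a rational matrix. Its Smith form gives $M=ab^{\mathsf T}$, where $a$ vanishes nowhere on $\mathbb H$ and $b^{\mathsf T}c=1$ for some $c\in\mathcal A^q$. Choose signs so that $b^{\mathsf T}v>0$ on $[0,\infty]$. Then $b^{\mathsf T}w>0$ there for every $w\in\mathcal C_\alpha$.

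The set $\{w\in\mathcal C_\alpha:b^{\mathsf T}w=1\}$ is a convex subset of $\mathcal U_\alpha$. It contains $w_0+(1-b^{\mathsf T}w_0)c$ whenever $w_0\in\mathcal A^q$ is close enough to $v/(b^{\mathsf T}v)$ on $[0,\infty]$. For any $w\in\mathcal U_\alpha$, the function $b^{\mathsf T}w$ has a logarithm in $\mathcal A$. The path $w\exp(-t\log b^{\mathsf T}w)$, $0\le t\le1$, joins $w$ to the convex subset within $\mathcal U_\alpha$.

**Case II:** $M(\cdot,\alpha)$ has rank at least two. Let $E$ be the space of real vector polynomials in $1/(s+1)$ of degree at most $d$, where $d\ge1$. At a nonreal $s$, evaluation maps $E$ onto $\mathbb C^q$. Thus $M(s,\alpha)w(s)=0$ imposes at least four real conditions on $w$. The exceptions are the finitely many $s$ where the rank is one, and there it imposes two.

Since $s$ has two real dimensions, the $w\in E$ for which $Mw$ has a nonreal zero in $\mathbb H$ form a semialgebraic set of codimension at least two. Real zeros cannot occur in $\mathcal C_\alpha$. Hence $\mathcal U_\alpha\cap E$ is nonempty and path connected for all large $d$. The same follows for $\mathcal U_\alpha$ by openness and density.

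By compactness there are now a partition $\alpha_0<\dots<\alpha_J$ of $\Omega$ and vectors $w_j$ that lie in $\mathcal U_\alpha$ for all $\alpha\in[\alpha_{j-1},\alpha_j]$. Join $w_j$ to $w_{j+1}$ by a path in $\mathcal U_{\alpha_j}$. This path lies in $\mathcal U_\alpha$ for all $\alpha$ near $\alpha_j$, so it can be traversed over a short interval around $\alpha_j$. We obtain a continuous choice $w(\alpha)\in\mathcal U_\alpha$. Take $\hat v$ to be a close polynomial approximation of it. ∎

### 1.2 Words

The free group on a finite alphabet $S$ is denoted by $F(S)$. The word $w^{\mathsf R}$ is $w$ read backwards, with exponents unchanged. Two classical results are used [3, Ch. IV]:

- Some finitely presented group has an unsolvable word problem (Novikov and Boone).
- A group embeds in the extension obtained by adjoining letters that conjugate subgroups onto isomorphic subgroups by given isomorphisms (Higman, Neumann and Neumann).

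The last step of the next proof is Mihailova's construction [3, Ch. IV].

**Lemma 2.** *There are finite alphabets $\Sigma\subset\Sigma^+$, a letter $z\in\Sigma$, and homomorphisms $\varphi,\psi:F(\Sigma^+)\to F(\Sigma)$ with the following properties.*

1. *Both fix the letters of $\Sigma$. Both send each other letter to a word of the form $gg^{\mathsf R}$ or $g\ell g^{\mathsf R}$, with $g\in F(\Sigma)$ and $\ell\in\Sigma$.*
2. *No algorithm decides, given $w\in F(\Sigma\setminus\{z\})$, whether some $\omega\in F(\Sigma^+)$ satisfies*
$$\varphi(\omega)=wzw^{\mathsf R},\qquad\psi(\omega)=z.\tag{1}$$

*Proof.* Let $G_0$ be finitely presented on generators $t_i$, with unsolvable word problem. Substitute $t_i=a_ib_i$ in its relators. Let $R$ consist of the resulting words and their reversals, and put $G_1=\langle a_i,b_i\mid R\rangle$.

The reversed relators say that the elements $t_i'=a_i^{-1}b_i^{-1}=a_i^{-1}t_i^{-1}a_i$ also satisfy the relations of $G_0$. So $G_1$ arises from the free product of two copies of $G_0$ by adjoining letters $a_i$ that conjugate $t_i^{-1}$ to $t_i'$. These two elements have the same order. Hence $G_0$ embeds in $G_1$, and $G_1$ has an unsolvable word problem.

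Let $\Sigma$ consist of the $a_i$, the $b_i$ and a new letter $z$. Define
$$G_2=\langle\,\Sigma\mid rr^{\mathsf R}=1,\ \ r\ell r^{\mathsf R}=\ell\quad(r\in R,\ \ell\in\Sigma)\,\rangle .$$
In $G_2$ each $r\in R$ is central, with inverse $r^{\mathsf R}$. If $w=1$ in $G_1$, then $w$ is a product of conjugates of words $r^{\pm1}$. So in $G_2$ it is central with inverse $w^{\mathsf R}$, and $wzw^{\mathsf R}=z$. Conversely, $G_2$ maps onto the free product $G_1*\langle z\rangle$, where $wzw^{\mathsf R}=z$ forces $w=1$.

Form $\Sigma^+$ by adding one letter for each relation of $G_2$. Let $\varphi$ and $\psi$ fix $\Sigma$ and send this letter to the two sides of its relation. The pairs $(\varphi(\omega),\psi(\omega))$ form a subgroup of $F(\Sigma)\times F(\Sigma)$. It contains the diagonal, and hence every pair $(1,g)$ with $g$ in the normal closure of the relators. It therefore consists exactly of the pairs that are equal in $G_2$. Thus (1) is solvable if and only if $w=1$ in $G_1$. ∎

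## 2 Linear Parameter Dependent Plants and Decentralized Schedules

Consider the plant with $N$ channels
$$\dot x=A(\alpha)x+\sum_{k=1}^NB_k(\alpha)u_k,\qquad y_k=C_k(\alpha)x,\qquad\alpha\in\Omega,\tag{2}$$
where $x\in\mathbb R^n$, $u_k\in\mathbb R^{m_k}$, $y_k\in\mathbb R^{p_k}$, and the matrices are continuous in $\alpha$. Let $B$ and $C$ be the full input and output matrices.

**Definition 1.** A *schedule* for (2) is a family of controllers
$$\dot x_k^c=A_k^c(\alpha)x^c_k+B_k^c(\alpha)y_k,\qquad u_k=C_k^c(\alpha)x_k^c+D_k^c(\alpha)y_k,\tag{3}$$
with matrices continuous in $\alpha$, such that the closed-loop matrix $A_{cl}(\alpha)$ is Hurwitz for every $\alpha\in\Omega$. The orders are finite and otherwise unrestricted.

**Remark 1.** A schedule gives exponential stability when $\alpha(t)$ varies slowly enough [5]. Conversely, any design (3) that is asymptotically stable for a class of trajectories containing the constants is a schedule. This includes the designs certified by a common Lyapunov matrix.

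A *fixed mode* at $\alpha$ is a number that is an eigenvalue of $A+\sum_kB_kK_kC_k$ for all constant matrices $K_k$.

**Assumption 1.** No frozen plant has a fixed mode with $\operatorname{Re}s\ge0$.

By the theorem of Wang and Davison [4], this holds if and only if each frozen plant is stabilized by some decentralized linear time invariant controller.

Let $V_k=\begin{bmatrix}Y_k\\U_k\end{bmatrix}$, where $Y_k$ is $p_k\times p_k$ and $U_k$ is $m_k\times p_k$. This matrix represents the gain $U_kY_k^{-1}$, which is allowed to be infinite. With $Y=\operatorname{diag}(Y_k)$ and $U=\operatorname{diag}(U_k)$, define
$$\chi(s,\alpha;V)=\det\begin{bmatrix}\dfrac{sI-A}{s+1}&-\dfrac{BU}{s+1}\\[2mm]-C&Y\end{bmatrix}.\tag{4}$$
This function is polynomial in $1/(s+1)$ and linear in each column of each $V_k$. At $s=\infty$ it equals $\det Y$. For invertible $Y$,
$$\chi=(s+1)^{-n}\det Y\,\det(sI-A-BUY^{-1}C).$$
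Hence Assumption 1 says that the multilinear form $\chi(s,\alpha;\cdot)$ is not the zero form at any point of $\mathbb H\times\Omega$.

The next lemma is the usual factorization description of stabilizing controllers [2, 9], with a parameter.

**Lemma 3.** *A schedule exists if and only if there are matrices $V_k(\cdot,\alpha)$ over $\mathcal A$, continuous in $\alpha$, with $\chi(s,\alpha;V(s,\alpha))\ne0$ on $\mathbb H\times\Omega$. In that case $V$ can be taken polynomial in $1/(s+1)$ and $\alpha$, with $Y(\infty,\alpha)=I$, and the schedule can be taken polynomial in $\alpha$.*

*Proof.* In a schedule each pair $(A_k^c,B_k^c)$ is stabilizable. The stabilizing Riccati solution gives a continuous $L_k(\alpha)$ such that $E_k=A_k^c+B_k^cL_k$ is Hurwitz. Put
$$V_k=\begin{bmatrix}I\\D_k^c\end{bmatrix}+\begin{bmatrix}L_k\\C_k^c+D_k^cL_k\end{bmatrix}(sI-E_k)^{-1}B_k^c.\tag{5}$$
Then $U_kY_k^{-1}$ is the transfer matrix of (3), and $\det Y_k=\det(sI-A_k^c)/\det(sI-E_k)$. Therefore
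$$\chi=\frac{\det(sI-A_{cl})}{(s+1)^n\prod_k\det(sI-E_k)},\tag{6}$$
which has no zero on $\mathbb H\times\Omega$.

Conversely, if $\chi\neq0$, then $Y_k(\infty,\alpha)$ is invertible. Multiply $V_k$ on the right by its inverse. Then approximate $V_k$ by a polynomial, keeping $Y_k(\infty,\alpha)=I$ and $\chi\ne0$. This polynomial has the form (5), where the constant pair $(E_k,B_k^c)$ is a chain of filters $1/(s+1)$ and the other matrices are polynomial in $\alpha$. Set $A_k^c=E_k-B_k^cL_k$. By (6), $A_{cl}$ is Hurwitz. ∎

## 3 Decentralized Gain Scheduling - Part I: The Existence Criterion

### 3.1 Introduction

For centralized control, stabilizability and detectability at every operating point suffice for a continuous schedule [6]. Point designs can even be interpolated without losing stability [7].

Pakmehr and Yucelen [1] propose such interpolation to build the reference models of a decentralized adaptive controller. They schedule each loop for its isolated subsystem and treat the interconnection by a weak coupling inequality. This leaves open whether a stabilizing decentralized schedule exists when the coupling is strong. The question comes before any adaptive design that is meant to match such a schedule.

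For a single plant the answer is given by fixed modes [4]. This section gives the answer for a family. Closing loops one at a time goes back to Corfmat and Morse [8], and the special role of the real axis recalls the parity interlacing property [10]. The result also resembles the Oka principle [11], by which certain holomorphic problems are solvable whenever they are solvable continuously. That principle is not used in the proof.

### 3.2 Reduction to the Real Axis

**Definition 2.** A *selection* is a collection of continuous real matrices $V_k(s,\alpha)$ on the rectangle $\mathcal R$ such that $\chi(s,\alpha;V(s,\alpha))\neq0$ on $\mathcal R$.

A selection chooses, for each real $s\geq0$, a decentralized gain for which that one number is not a closed-loop eigenvalue. It need not be analytic in $s$, and it ignores all nonreal frequencies.

**Theorem 1.** *The plant (2) has a schedule if and only if Assumption 1 holds and a selection exists.*

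*Proof.* Necessity follows from Lemma 3. For sufficiency, list the columns of all the matrices in a selection as $v_1,\dots,v_p$. We replace them in turn by polynomials $\hat v_j$ in $1/(s+1)$ and $\alpha$, so that after $j$ steps:

(i) the form $\chi(s,\alpha;\hat v_1,\dots,\hat v_j,\cdot,\dots,\cdot)$ is nonzero at every point of $\mathbb H\times\Omega$;

(ii) $(\hat v_1,\dots,\hat v_j,v_{j+1},\dots,v_p)$ is a selection.

For $j=0$ these are the hypotheses. Suppose they hold for $j-1$. Let $M(s,\alpha)$ be the matrix that sends a vector $w$ to the list of coefficients of the form $\chi(s,\alpha;\hat v_1,\dots,\hat v_{j-1},w,\cdot,\dots,\cdot)$. By (i), $M\neq0$ on $\mathbb H\times\Omega$. By (ii), $Mv_j\ne0$ on $\mathcal R$.

Lemma 1 gives $\hat v_j$ satisfying (i). Property (ii) holds when $\epsilon$ is small, because $\mathcal R$ is compact and the nonvanishing of $\chi$ depends only on the direction of each column.

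For $j=p$, property (i) is the condition of Lemma 3. ∎

**Remark 2.** If no $A(\alpha)$ has an eigenvalue in $[0,\infty)$, then $Y=I$, $U=0$ is a selection. In that case Assumption 1 alone guarantees a schedule, however strong the coupling and the oscillatory instability may be.

### 3.3 Conclusions

With one scheduling variable, nonreal frequencies obstruct scheduling only through fixed modes. The rest of the existence question is a continuous selection problem on a rectangle.

## 4 Decentralized Gain Scheduling - Part II: Two Loops

### 4.1 Introduction

The engine in [1] has two SISO loops, one for the core and one for the propeller. For this structure the selection problem can be solved explicitly.

The invariant that appears is a Cauchy index, of the kind Brockett used to classify families of rational functions [12]. The underlying equation, that $v_1^{\mathsf T}Mv_2$ be a unit, occurs in Kaplansky's theory of elementary divisors [14]. Static decentralized stabilizing gains are known to form disconnected sets [13]. The obstruction below applies to controllers of every order.

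### 4.2 Winding Number Test

Let $N=2$, let both channels be SISO, and put
$$G=[g_{ij}]=C(sI-A)^{-1}B,\qquad \delta=\frac{\det(sI-A)}{(s+1)^n}.$$
Then
$$\chi=V_1^{\mathsf T}MV_2,\qquad M=\delta\begin{bmatrix}1&-g_{22}\\-g_{11}&\det G\end{bmatrix},\qquad\det M=-(\delta g_{12})(\delta g_{21}).\tag{7}$$
The entries of $M$ are polynomials in $1/(s+1)$. Let $Z\subset\mathcal R$ be the set where $\det M=0$. It consists of the real unstable zeros of the coupling numerators, together with $s=\infty$.

Under Assumption 1, $\ker M$ is a line that varies continuously on $Z$. The *twist* of a closed curve in $Z$ is the signed number of half turns that this line makes along the curve.

**Theorem 2.** *A plant (2) with two SISO channels has a schedule if and only if Assumption 1 holds and the angle of $\ker M$ has a continuous real valued branch on $Z$.*

*For piecewise polynomial plant matrices, the second condition says that every closed curve in $Z$ has twist zero. If the coefficients and break points are also rational, the existence of a schedule is decidable.*

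*Proof.* In a selection, $MV_2$ never vanishes. So $V_2$ has a continuous angle $\vartheta$ on the rectangle $\mathcal R$. On $Z$, the line $\ker M$ does not contain $V_2$, so it has exactly one angle in $(\vartheta,\vartheta+\pi)$. This angle is a continuous branch.

Conversely, extend a continuous branch from $Z$ to $\mathcal R$ by the Tietze theorem. Let $V_2$ be the unit vector whose angle exceeds the extension by $\pi/2$, and put $V_1=MV_2$. Then $\chi=\|MV_2\|^2>0$ both on and off $Z$. Theorem 1 gives the first statement.

For piecewise polynomial data, $Z$ is compact and semialgebraic in the coordinates $(1/(s+1),\alpha)$, so it can be triangulated. The lifting criterion for covering spaces gives the second statement.

For rational data, Assumption 1 is decidable by quantifier elimination. Divide the circle of lines into three closed arcs of length $\pi/3$. A triangulation of $Z$ can be computed in which $\ker M$ stays in one arc on each simplex [15]. These labels determine the twist of every edge cycle, and it suffices to check a cycle basis. ∎

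### 4.3 Examples

**Turboshaft engine.** Interpolate the three engine linearizations of [1] linearly, and denote their entries by $a_{ij}$ and $b_{ij}$. Add an exact integrator to each loop. The second row of $(s+1)^4M$ is then
$$[-s\,\nu(s),\ \ b_{11}b_{22}],\qquad\nu(s)=(s-a_{22})b_{11}+a_{12}b_{21}.$$
The data give $b_{11}b_{22}<0$, so there is no fixed mode. They also give $\nu(s)\ge0.34\cdot0.7-0.0008\cdot0.3>0$ for $s\geq0$. The kernel line therefore stays in one pair of opposite closed quadrants. By Theorem 2, a decentralized schedule with integral action exists.

**A plant with no schedule.** Let $\Omega=[-5/4,5/4]$ and
$$\dot x=\begin{bmatrix}1&0\\0&2-\alpha^2\end{bmatrix}x+\begin{bmatrix}1&1\\1&1+\alpha\end{bmatrix}u,\qquad y=x.\tag{8}$$
With $d_1=s-1$ and $d_2=s-2+\alpha^2$,
$$(s+1)^2M=\begin{bmatrix}d_1d_2&-(1+\alpha)d_1\\-d_2&\alpha\end{bmatrix}.$$
This matrix never vanishes, so no frozen plant has any fixed mode. Its determinant is $-d_1d_2$.

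The arcs $s=1$ and $s=2-\alpha^2$, for $|\alpha|\le1$, form a closed curve in $Z$. On the first arc the kernel is spanned by $(\alpha,\alpha^2-1)^{\mathsf T}$, which makes one half turn. On the second it is spanned by $(1,0)^{\mathsf T}$. The twist is $\pm1$, so (8) has no schedule of any order.

This conclusion survives every uniformly small continuous perturbation of $(A,B,C)$. Assumption 1 persists by compactness. The two coupling numerators still have degree one, and their zeros still cross near $\alpha=\pm1$ by the intermediate value theorem. The new closed curve and its kernel line are uniformly close to the old ones, so the twist is unchanged.

### 4.4 Conclusions

For two SISO loops, fixed modes and one winding condition decide existence. On an open set of plants, decentralized designs exist at every operating point, yet no choice of them can be interpolated continuously with stability preserved.

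## 5 Decentralized Gain Scheduling - Part III: Many Loops

### 5.1 Introduction

Stabilization by bounded static decentralized gains is NP-hard [16], but decidable. Simultaneous stabilizability of three plants cannot be tested by finitely many rational operations and sign tests [17], but this does not exclude a general algorithm.

This section shows that no algorithm extends Theorem 2 to arbitrarily many loops. The idea is that the real unstable poles of the local controllers, read along the real axis, spell a word. The plant restricts how this word can change with $\alpha$.

### 5.2 Undecidability

A plant is *tabulated* if $\Omega=[0,J]$ and its matrices are obtained by linear interpolation of integer matrices given at $\alpha=0,1,\dots,J$.

**Theorem 3.** *There are fixed $n$ and $N$ such that the following hold for tabulated plants of order $n$, with $N$ SISO channels, that satisfy Assumption 1.*

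1. *No algorithm decides whether a schedule exists.*
2. *No computable function of the table bounds the least order of a schedule over those plants that have one.*

The construction first uses one multivariable channel, which is replaced by SISO channels at the end.

#### 5.2.1 The Plant

Let $\mathcal I$ be a finite alphabet. Each $i\in\mathcal I$ is a SISO channel of the plant
$$\begin{aligned}\dot\xi&=-(1+c)\xi+\xi'+\textstyle\sum_iu_i,&\qquad\dot\xi'&=-c\,\xi,\\ \dot\eta_i&=-\eta_i+u_i,\qquad\dot\zeta_i=-\zeta_i,&y_i&=\zeta_i-\varepsilon_i\xi .\end{aligned}\tag{9}$$
A further channel, numbered $0$, adds an independent input to every state equation. It measures $y_0=(\tau_0\xi,(\tau_i\eta_i)_{i\in\mathcal I})$.

The numbers $c,\varepsilon_i,\tau_0,\tau_i$ are tabulated. Each row has an alphabet $S\subset\mathcal I$, with $\tau_i=0$ for $i\in S$ and $\tau_i=1$ otherwise. There are two kinds of rows:

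- A *storage row* has $\tau_0=1$, $c=1$, and all $\varepsilon_i=0$.
- A *test row* has $S\neq\emptyset$, $\tau_0=0$ and $c=\pm1$. It has $\varepsilon_i=\pm1$ for $i\in S$, and $\varepsilon_i=0$ otherwise.

No two test rows are adjacent.

Call the vectors $V_i=(Y_i,U_i)^{\mathsf T}$, $i\in\mathcal I$, *admissible* at a point with finite $s$ if the equations
$$(s+c)(s+1)\xi=s\sum_iU_i\lambda_i,\qquad Y_i\lambda_i=-\varepsilon_i\xi,\qquad\tau_0\xi=0,\qquad\tau_iU_i\lambda_i=0\tag{10}$$
force $(\xi,\lambda)=0$. At $s=\infty$, call them admissible if all $Y_i\neq0$.

**Lemma 4.** *This plant satisfies Assumption 1. It has a schedule if and only if admissible real vectors $V_i$ can be chosen continuously on $\mathcal R$.*

*Proof.* Let $\Gamma$ be the matrix in (4) formed with the channels in $\mathcal I$ only. Put
$$\hat B=\begin{bmatrix}I/(s+1)\\0\end{bmatrix},\qquad\hat C=[C_0,\ 0],\qquad\text{so that}\qquad \chi=\det\begin{bmatrix}\Gamma&-\hat BU_0\\-\hat C&Y_0\end{bmatrix}.$$
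Eliminating $\xi'$, $\eta$ and $\zeta$ shows that admissibility means $\ker\Gamma\cap\ker\hat C=0$. This is necessary for $\chi\neq0$.

Suppose the $V_i$ are admissible. The matrix $[\Gamma,-\hat B]$ has full row rank. For finite $s$ this holds because each $y_i$ contains its own $\zeta_i$, and at $s=\infty$ the matrix $\Gamma$ is invertible. By admissibility, the map $(e,u_0)\mapsto(\hat Ce,u_0)$ is injective on the kernel of $[\Gamma,-\hat B]$. Its image $\mathcal G$ therefore has dimension $m_0$.

Let the columns of $V_0$ be a basis of $\mathcal G^\perp$. A kernel vector $(e,\lambda_0)$ of the matrix defining $\chi$ has $V_0\lambda_0\in\mathcal G\cap\mathcal G^\perp$. So $\lambda_0=0$, and then $e=0$. Hence $\chi\ne0$.

This argument also applies at complex $s\in\mathbb H$, and admissible vectors exist at every such point. To see this, take all $Y_i=1$. At a test row with $s$ finite, also choose the $U_i$ so that $(s+c)(s+1)+s\sum_i\varepsilon_iU_i\neq0$. This proves Assumption 1.

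Finally, if the $V_i$ are real and continuous on $\mathcal R$, then $\mathcal G^\perp$ is a vector bundle over a rectangle. It has a continuous basis, which completes a selection. Theorem 1 finishes the proof. ∎

#### 5.2.2 Words Carried by a Schedule

Each row is assigned a set $\Lambda\subset F(S)$ of permitted words. For a storage row, $\Lambda=F(S)$.

For a test row, form the graph with two vertices $+$ and $-$, and with an edge labeled $i^{\varepsilon_i}$ from $+$ to $-$ for each $i\in S$. Traversing an edge backwards reads the inverse label. Then $\Lambda$ consists of the group elements read along paths from the vertex $\operatorname{sign}c$ to the vertex $+$.

A *run* of the table is a sequence $w_j\in\Lambda_j$, $0\le j\le J$, such that $w_j$ and $w_{j+1}$ become equal when the letters outside $S_j\cap S_{j+1}$ are erased.

**Lemma 5.** *The plant has a schedule if and only if its table has a run. If it has a schedule whose controllers have orders at most $\nu$, then it has a run whose words have lengths at most $\nu|\mathcal I|$.*

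*Proof.* Admissibility requires $V_i\neq0$ and depends only on $k_i=U_i/Y_i\in\mathbb R\cup\{\infty\}$. A continuous field of lines on a rectangle lifts to a field of nonzero vectors, so we may work with the $k_i$.

**Case I:** $\tau_0\ne0$. Let $S=\{i:\tau_i=0\}$. Here (10) gives $\xi=0$, and admissibility becomes the following conditions:

- For $0<s<\infty$, at most one $k_i$ with $i\in S$ is infinite.
- At $s=0$, no $k_i$ with $i\in S$ is infinite.
- At $s=\infty$, no $k_i$ is infinite.

Call a continuous curve $s\mapsto k(s)$ with these properties an *$S$-curve*.

Its coordinates in $S$ move in a space consisting of $\mathbb R^S$ and the disjoint, contractible, two-sided walls $\{k_i=\infty\}$. By van Kampen's theorem the fundamental group of this space is $F(S)$. The letter $i$ corresponds to $k_i$ increasing through infinity. Both ends of the curve lie in the contractible set $\mathbb R^S$, so the curve has a well defined word in $F(S)$. Every word occurs.

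Each coordinate outside $S$ can be contracted, because its end at $s=0$ is free. Hence two $S$-curves are homotopic through $S$-curves if and only if their words are equal. If $S'\subset S$, an $S$-curve is also an $S'$-curve, and its new word is obtained by erasing letters.

**Case II:** a test row. By (10), a curve is admissible if and only if it is an $S$-curve and
$$h=(s+c)(s+1)+s\sum_{i\in S}\varepsilon_ik_i\neq0$$
wherever $s$ and these $k_i$ are finite.

Admissibility is an open condition, so such a curve can be perturbed to cross the walls transversally. The sign of $h$ is that of $c$ at $s=0$, is positive for large $s$, and is constant between crossings. A crossing that reads $i^{\varepsilon_i}$ changes it from $+$ to $-$, and the opposite crossing changes it from $-$ to $+$. Thus the word lies in $\Lambda$.

Conversely, every word in $\Lambda$ occurs. Take $k=0$ for $s\notin[1/2,2]$. On $[1/2,2]$, an $s$-dependent translation of one coordinate turns $h\neq0$ into $\sum_i\varepsilon_ik_i\ne0$. This set consists of two half spaces, joined through each wall. Any path in the graph can be followed in it.

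Now consider the whole table. For $j<\alpha<j+1$, Case I applies with $S=S_j\cap S_{j+1}$. An admissible field on $\mathcal R$ is therefore a sequence of admissible curves at the rows, joined by homotopies of $(S_j\cap S_{j+1})$-curves. By the two cases, such a field exists exactly when a run exists. Lemma 4 gives the first statement.

For the second statement, use the selection (5). Each $Y_i$ has at most $\nu$ zeros, and each zero contributes at most one letter. ∎

#### 5.2.3 Realization of Homomorphisms

Consider a table that begins and ends with storage rows. The pairs of first and last words of its runs form a relation. Call such relations *realizable*.

Realizable relations are closed under composition, by concatenating tables. They are closed under taking converses, by reversing tables. Erasing letters is realizable.

**Lemma 6.** *The inclusions $F(S)\to F(S')$ for $S\subset S'$ are realizable. So are the following homomorphisms, where $i,\ell\in S$ are distinct and all letters other than $i$ are fixed:*

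1. *the map $F(S)\to F(S\setminus\{i\})$ given by $i\mapsto\ell$;*
2. *the map $F(S)\to F(S)$ given by $i\mapsto g\,i\,g^{\mathsf R}$, for any $g\in F(S\setminus\{i\})$.*

*Three auxiliary letters suffice.*

*Proof.* Let $p\notin S$. Use a storage row with alphabet $S$, a test row with alphabet $S\cup\{p\}$ and $c=1$, and a storage row with alphabet $S\cup\{p\}$. The words permitted by the test form the free group on the elements $i^{\varepsilon_i}p^{-\varepsilon_p}$, $i\in S$. Erasing $p$ maps this group isomorphically onto $F(S)$. The table therefore realizes
$$i^{\varepsilon_i}\mapsto i^{\varepsilon_i}p^{-\varepsilon_p},\qquad i\in S.\tag{11}$$

Let $T\subset S$. Apply (11) with all signs positive, so that $i\mapsto ip^{-1}$. Apply it again with a new letter $q$, with negative signs exactly on $T$. This second map sends $i$ to $qi$ for $i\in T$, and it sends every other letter $j$, including $p$, to $jq^{-1}$. Then erase $p$. The result is
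$$i\mapsto qiq\quad(i\in T),\qquad\qquad i\mapsto i\quad(i\notin T).\tag{12}$$
Choosing $\varepsilon_q=-1$ replaces $q$ by $q^{-1}$. The case $T=\emptyset$ gives the inclusions.

For the first homomorphism, apply (12) with $T=\{i,\ell\}$ and erase $i$ and $\ell$. This sends both letters to $q^2$. The injective map $\ell\mapsto q^2$ on $F(S\setminus\{i\})$ is realized in the same way. Composing with its converse gives $i\mapsto\ell$.

For the second, apply $i\mapsto q^{\pm1}iq^{\pm1}$ and then $q\mapsto\ell$. This realizes $i\mapsto\ell^{\pm1}i\ell^{\pm1}$. Repeat for the successive letters of $g$. Auxiliary letters can be reused once erased, and at most three are present at a time. ∎

#### 5.2.4 Proof of Theorem 3

Take $\Sigma^+,z,\varphi,\psi$ from Lemma 2, and let $\mathcal I$ consist of $\Sigma^+$ and three auxiliary letters. Both $\varphi$ and $\psi$ are realizable by Lemma 6. Indeed, for each $i\in\Sigma^+\setminus\Sigma$ in turn, apply $i\mapsto gig^{\mathsf R}$, and then either erase $i$ or send it to $\ell$.

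Given $w$, concatenate tables for the following relations:

1. the inclusion $F(\{z\})\to F(\Sigma)$;
2. the map $z\mapsto wzw^{\mathsf R}$;
3. the converse of $\varphi$;
4. the map $\psi$;
5. the converse of the first inclusion.

At each end add the test row with $S=\{z\}$ and $c=\varepsilon_z=-1$. Its only permitted word is $z$. The resulting table is computable from $w$, and it has a run exactly when (1) is solvable. By Lemmas 2 and 5, the existence of a schedule is undecidable.

A computable bound on the orders would bound the word lengths, by Lemma 5. Membership in each $\Lambda_j$ is decided by following the reduced word in the graph. A finite search would then decide (1), so no such bound exists.

It remains to replace channel $0$. Add states $\dot\pi=-\pi+u'$, with $\pi\in\mathbb R^{p_0}$. Introduce one SISO channel from each component of $(y_0,\pi)$ to each component of $(u_0,u')$, summing the contributions to the same input. In a schedule for this new plant, the new controllers and the filter $\pi$ together form a controller for channel $0$. So the old plant has a schedule with the same controllers in $\mathcal I$.

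Conversely, suppose the old plant has a schedule, and take a polynomial $V$ with $Y(\infty,\alpha)=I$ from Lemma 3. Assign to the new channels the proper stable transfer functions defined by
$$u_0=U_0(y_0+\pi),\qquad u'=(s+1)(I-Y_0)(y_0+\pi),$$
representing each such function $K$ by $(1,K)^{\mathsf T}$. For a kernel vector of the new matrix (4) at finite $s\in\mathbb H$, put $\lambda_0=y_0+\pi$. Then $y_0=Y_0\lambda_0$ and $u_0=U_0\lambda_0$. This gives a kernel vector of the old matrix, so all its components vanish, and hence so do those of the new vector. At $s=\infty$ the new determinant is $1$. By Lemma 3 the new plant has a schedule.

The same conversion applies to each frozen plant, which is stabilizable by Lemma 4 and [4]. So the new plant satisfies Assumption 1. It is tabulated, all its channels are SISO, and its dimensions do not depend on $w$. ∎

**Remark 3.** The negative results concern controllers of the form (3). Under Assumption 1, switching on a common clock always avoids them. Choose frozen designs $1,\dots,L$, padded to equal orders, and a partition of unity $\mu_l$ on $\Omega$, such that $\|e^{tA_{cl}^{l}(\alpha)}\|\le\kappa e^{-\beta t}$ on the support of $\mu_l$, with $\kappa\geq1$ and $\beta>0$. In each period $T$, use design $l$ for the time $T\mu_l(\alpha)$. For every frozen $\alpha$, the transition matrix over one period has norm at most $\kappa^Le^{-\beta T}$. This is less than one for large $T$.

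### 5.3 Conclusions

Decentralized stabilizability of a single plant has a finite algebraic test. For tabulated plants with one scheduling variable, the existence of a schedule remains decidable with two SISO loops, and it is undecidable with a fixed larger number. The least number of loops that gives undecidability is not determined here. The plants in the reduction have couplings that vanish exactly on parts of $\Omega$. In contrast with example (8), no robustness is claimed for them.
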